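# Fair Contextual Experiments with Many Subgroups: The Asymptotic Local Minimax Sample Size at a Fixed Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment on a heterogeneous population must recommend a treatment for each of $M$ subgroups, keep the population-weighted error below $\delta$, and give each treatment a minimum share of each subgroup. Existing optimality theory fixes $M$ and lets $\delta\to0$. We determine the sample complexity at every fixed $\delta\in(0,1/2)$ as $M\to\infty$. The result covers any fixed number of treatments with exponential-family rewards. It assumes that means and rescaled subgroup weights lie in known compact intervals, and that the vectors of minimum shares come from a finite list and each sum to less than one. The local minimax expected sample size per subgroup converges to the value of a linear program for one subgroup, and a single design attains this value without knowing the population.

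We also show that the small-$\delta$ formula of Gan et al. (2026) is too small by a factor of at least $M$. We prove the correct formula for bounded means, gaps bounded away from zero and subgroup weights $\delta^{o(1)}$. For two Gaussian treatments with minimum shares at most $1/2$ and finitely many kinds of subgroup, we find the exact constant, averaged over treatment labels, when $M$ is polynomial in $1/\delta$.

## 1 Introduction

Clinical trials and online experiments often seek a separate treatment for each subgroup of a population. Simchi-Levi, Wang, and Xu (2024) proposed the $\delta$-weighted-PAC criterion for this task: subgroup error probabilities, weighted by subgroup size, must total at most $\delta$. Gan et al. (2026) added a floor on the share of each subgroup that receives each treatment. Their main result states that the optimal expected sample size, as $\delta\to0$, is
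$$\frac{\log(1/\delta)}{\sum_x p_xT_x}.$$
Here $p_x$ is the weight of subgroup $x$ and $T_x$ is its best fair information rate.

A limit with $M$ fixed misses the purpose of weighting. Once $\delta$ is far below every $p_x$, every subgroup must be resolved. Weighting matters most when subgroups are numerous and $\delta$ is moderate. Each subgroup may then receive only a few units, and some recommendations will be wrong. The design must still guarantee the overall error rate on an unknown population.

Our contributions are as follows.

1. **Exact complexity at a fixed confidence level.** Under the compactness and floor conditions of Regime I below, we prove matching local minimax bounds as $M\to\infty$ (Theorems 1 and 5). This is the main result. It uses the error and fairness definitions of Gan et al. unchanged.

2. **The correct small-$\delta$ constant.** The formula above is unattainable whenever $M\ge2$. The sum must be replaced by $\min_xp_xT_x$. For bounded means and gaps bounded away from zero, the corrected formula holds even for growing $M$, provided $\min_xp_x=\delta^{o(1)}$ and the floors leave room to explore every treatment (Theorems 2 and 6).

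3. **The polynomial range.** For two Gaussian treatments, floors at most $1/2$ and finitely many kinds of subgroup, we find the constant when $M=\delta^{-\alpha+o(1)}$ (Theorems 2 and 6). The lower bound averages over treatment labels when $\alpha\ge1$. The constant exceeds the fixed-$M$ value for every $\alpha>0$.

## 2 Related Work

**Best arm identification and fairness.** Garivier and Kaufmann (2016) solved the one-group problem as $\delta\to0$, and Russo and Vannella (2024) added allocation floors. The closest work is Gan et al. (2026), whose account of Simchi-Levi, Wang, and Xu (2024) we follow.

We claim no originality for the idea that the slowest subgroup governs the small-$\delta$ limit. It is familiar in contextual ranking and selection (Cakmak, Gao, and Zhou 2022). It is also implicit in the inequality with which Gan et al. motivate their stopping rule. Ding et al. (2026) construct stopping rules for contextual precision criteria. Shahverdikondori, Etesami, and Kiyavash (2026) determine worst-case weighted simple regret up to constants.

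**Compound decisions.** Learning the empirical distribution of many parallel problems goes back to Robbins (1951). Adusumilli, Gu, and Tao (2026) use this idea for estimation after adaptive experiments. Roy, De, and Bhandari (2023) study stopping with many data streams under false discovery control. Russo and Pacchiano (2026) find the order of the sample size for one bandit with a known prior and prior-averaged error.

Our design has no prior, and its guarantees hold on every instance of the model. Our lower bound uses Lagrangian decoupling in the spirit of Whittle (1988), but must also handle a shared stopping time and fairness on every instance. We know of no earlier exact constant for weighted-PAC design at fixed $\delta$, even without floors.

**Multiple testing.** Song and Fellouris (2019) treat generalized error rates for a fixed number of streams. Sums of square roots like those in Remark 3 also occur in fixed-sample variable selection (Butucea et al. 2018).

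## 3 Fairness-Aware Experimental Design

### 3.1 Adaptive Experimental Design

Units arrive one at a time. Their subgroups $x\in[M]$ are i.i.d. with unknown probabilities $p_x>0$. The experimenter sees $x$, assigns one of $K\ge2$ treatments (arms) $a$, and observes a reward with mean $\theta_{x,a}$. Rewards belong to a fixed regular one-parameter natural exponential family, with Kullback–Leibler divergence $d(\theta,\theta')$.

Let $\mathcal S$ be the set of instances $\nu=(p,\theta)$ in which each $\theta_x$ has a unique best arm $a^*(\theta_x)$. A design may randomize. It stops after $\tau$ units and recommends arms $\hat a_x$. We write $N_{x,a}$ and $N_x$ for sample counts, take $\delta\in(0,1/2)$, and set $L=\log(1/\delta)$.

We often attach an independent *clock* on which units arrive as a Poisson process of rate $M$. A design can simulate this clock. Subgroups then arrive independently at rates $r_x=Mp_x$. By Wald's identity, stopping at clock time $\sigma$ costs $\mathbb E\tau=M\,\mathbb E\sigma$.

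### 3.2 Fairness Constraints

Subgroup $x$ has a known floor vector $q_x\ge0$ with $|q_x|:=\sum_aq_{x,a}\le1$. We assume that the default allocation
$$w^0_{x,a}=q_{x,a}+(1-|q_x|)/K$$
has positive entries.

**Definition 1 ($q$-fair $\delta$-weighted-PAC design).** A design is *valid* on a class of instances if, on each of them, $\tau<\infty$ almost surely and
$$\sum_xp_x\,\mathbb P_\nu\big(\hat a_x\ne a^*(\theta_x)\big)\le\delta,\qquad \mathbb E_\nu N_{x,a}(\tau)\ge q_{x,a}\,\mathbb E_\nu N_x(\tau)\quad\text{for all }x,a.$$

For a probability vector $w$ and $a=a^*(\theta)$, let
$$T(\theta,w)=\min_{b\ne a}\ \inf_{\lambda\le\lambda'}\{w_ad(\theta_a,\lambda)+w_bd(\theta_b,\lambda')\}.\tag{1}$$
This equals the infimum of $\sum_bw_bd(\theta_b,\theta'_b)$ over vectors $\theta'$ with a different best arm. The inner infimum is attained at some $\lambda=\lambda'\in[\theta_b,\theta_a]$ (Garivier and Kaufmann 2016, Lemma 3), so $T$ is continuous. Put
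$$T_x=\max_{w\ge q_x}T(\theta_x,w),\qquad \Gamma=\min_xp_xT_x.$$

### 3.3 Three Regimes

**Regime I: $\delta$ fixed and $M\to\infty$.** Fix a finite set $Q$ of floor vectors with $|q|<1$, numbers $0<r_-<1<r_+$, and means $\theta_-<\theta_+$ of the family. Give
$$\Xi=Q\times[r_-,r_+]\times[\theta_-,\theta_+]^K$$
the sup-norm metric, and let $W$ be the Wasserstein-1 distance on it.

The *type* of subgroup $x$ is $\xi_x=(q_x,Mp_x,\theta_x)$, and $G_\nu$ is the empirical distribution of the types. The model $\mathcal S_\Xi\subset\mathcal S$ consists of the instances with all types in $\Xi$.

A *population* is a distribution $G$ on $\Xi$ that has $\int r\,dG=1$, charges every $q\in Q$, and gives no mass to ties for the best arm. The frequencies of the prescribed floors are assumed to converge to the $q$-marginal of $G$. Let
$$\mathcal S_M(G,\eta)=\{\nu\in\mathcal S_\Xi: W(G_\nu,G)\le\eta\}.$$

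**Definition 2 (Protocol).** A protocol $\Pi$ is an experiment on one subgroup. It first draws a random seed, which determines a horizon $S$ with $\mathbb ES<\infty$. It is told $q$, but not $r$ or $\theta$. Units arrive at Poisson rate $r$ during $[0,S]$. The protocol assigns arms using the seed and the past, and recommends $\hat a$ at time $S$. Define
$$\operatorname{cost}(\Pi)=\mathbb ES,\quad \operatorname{err}_\Pi(\xi)=r\,\mathbb P_\xi\big(\hat a\ne a^*(\theta)\big),\quad f_{\Pi,a}(\xi)=\mathbb E_\xi[N_a-q_aN],$$
with $\operatorname{err}_\Pi=r$ at ties. The protocol is *fair* if $f_{\Pi,a}\ge0$ on all of $\Xi$ for every $a$.

These quantities are linear under mixing of protocols. The complexity in Regime I is the value of the infinite-dimensional linear program
$$s^*(G,\delta)=\inf\Big\{\operatorname{cost}(\Pi):\ \Pi\text{ is fair},\ \int\operatorname{err}_\Pi dG\le\delta\Big\}.\tag{2}$$

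**Regime II: $\delta\to0$ and $\log(1/\min_xp_x)=o(L)$.** The instance and $M$ may vary with $\delta$. All $\theta_x$ lie in a fixed compact set of vectors with a unique best arm, and the entries of $w^0_x$ are bounded below. Every fixed instance qualifies.

**Regime III: $\delta\to0$ and $(\log M)/L\to\alpha\in(0,\infty)$.** Here $K=2$, rewards are unit-variance Gaussian, and all floors are at most $1/2$. The pairs $(r,\Delta)=(Mp_x,|\theta_{x,1}-\theta_{x,2}|)$ range over a fixed finite set $\mathcal B$. Each pair occurs in a fraction of the subgroups bounded away from zero.

Let $\bar\alpha=\min(\alpha,1)$ and $h(u)=u\log u-u+1$. For $I>0$, set
$$J_I(s)=\min_{0\le u\le1}\Big\{s\,h(u)+\big(\sqrt{suI}-\sqrt{1-\bar\alpha}\big)_+^2\Big\}.$$
The ratio $J_I(s)/s$ is continuous, nondecreasing and eventually positive. Hence $J_I(s)=\bar\alpha$ has a unique root $\gamma(\alpha,I)$. Put
$$\gamma^*=\max_{(r,\Delta)\in\mathcal B}\gamma(\alpha,\Delta^2/8)/r.$$

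## 4 Fairness-Aware Pooled Design Algorithm

Our main design, F-Pool, learns the population from a short pilot and then applies one protocol to every subgroup. It knows $\Xi$, $M$, $\delta$ and the floors.

### 4.1 Sampling Rule

Lemma 4 in the Appendix supplies numbers $\epsilon_M\to0$ and a finite-valued estimator $\hat G$.

1. **Pilot.** Allocate by $w^0$ for clock time $\epsilon_M$, and compute $\hat G$.
2. **Planning.** Call a fair protocol *certified* if its cost is at most $\epsilon_M^{-1/2}$ and
$$\int\operatorname{err}_\Pi dH\le\delta-\epsilon_M\quad\text{whenever }W(H,\hat G)\le\epsilon_M.$$
If $\epsilon_M\le\delta/2$ and a certified protocol exists, choose one whose cost is within $\epsilon_M$ of the infimum.
3. **Execution.** Draw the seed once, and run the chosen protocol in every subgroup on fresh data. If no protocol was chosen, enter the *fallback*, which allocates by $w^0$ and also uses fresh data.

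### 4.2 Stopping Rule

If a protocol was chosen, stop at its horizon.

The fallback uses a standard likelihood-ratio test. Let $z_\beta(n)>0$ solve
$$4(1+z)e^{-z}=\beta/(Kn^3).$$
A subgroup *settles at level $\beta$* at its first sample count $n$ at which all arms have been sampled, the empirical best arm is unique, and
$$n\,T\big(\hat\theta_x,(N_{x,a}/n)_a\big)\ge z_\beta(n).$$
It settles on that arm. The fallback takes $\beta=\delta/4$ and stops when at most $\delta M/(4r_+)$ subgroups are unsettled.

### 4.3 Selection Rule

Return the protocol's recommendations. In the fallback, return the settled arms, and arbitrary arms for unsettled subgroups.

### 4.4 Two Designs for Small $\delta$

**F-Settle (Regime II).** Let $m=\lceil\sqrt{L\log(2M)}\rceil$. In each subgroup, estimate $\theta_x$ from the first $m$ units. Choose measurably a maximizer $\hat w_x\ge q_x$ of $T(\hat\theta_x,\cdot)$, using $w^0_x$ if this is undefined. Assign the subgroup's $n$th unit at random according to $\hat w_x$ if $m<n\le L^2$, and according to $w^0_x$ otherwise. Stop when all subgroups have settled at level $\delta/M$, and return the settled arms.

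**F-Flag (Regime III).** Split each subgroup's units into consecutive pairs, and give each pair the two arms in uniformly random order.

At clock time $j=1,2,\dots$, suppose subgroup $x$ has $k_x$ complete pairs. Let $Z_x$ be the sum of their differences (arm 1 minus arm 2), divided by $\sqrt{2k_x}$. Use an independent $N(0,1)$ variable if $k_x=0$. Set
$$\delta_j=\frac{\delta}{2j(j+1)},\qquad \bar p_j=\frac{2\max_xN_x(j)+8\log(1/\delta_j)}{jM},$$
$$F_j=\Big\lfloor\frac{\delta_j}{4\bar p_j}\Big\rfloor,\qquad \rho_j=\min\Big\{1,\frac{\delta_j}{2\bar p_j}\Big\},\qquad \Phi(-b_j)=\frac{\rho_j}{1+2\rho_j},$$
where $\Phi$ is the standard normal distribution function. Flag $x$ if $|Z_x|\le b_j$. Stop if at most $F_j$ subgroups are flagged, and recommend by the signs of the $Z_x$.

## 5 Theoretical Analysis

We give the lower bounds first, then the price of fairness, and then the guarantees of the designs. Proofs are in the Appendix.

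### 5.1 Sample Complexity Lower Bounds

**Theorem 1 (Lower Bound at Fixed Confidence).** In Regime I, for every population $G$, every $\eta>0$ and every sequence of designs valid on $\mathcal S_\Xi$,
$$\liminf_{M\to\infty}\ \sup_{\nu\in\mathcal S_M(G,\eta)}\frac{\mathbb E_\nu\tau}{M}\ge s^*(G,\delta).$$

**Remark 1.** The design may share information among subgroups in any way. It may also violate the floors on most runs and compensate on rare, very long runs, as Definition 1 permits.

**Theorem 2 (Lower Bounds for Small $\delta$).** Consider designs valid on $\mathcal S$.

(a) For every $\delta$ and $\nu$,
$$\mathbb E_\nu\tau\ge\max_x\frac{\log\big(p_x/(2.4\delta)\big)}{p_xT_x}.$$
In Regime II this gives $\mathbb E_\nu\tau\ge(1-o(1))L/\Gamma$.

(b) In Regime III with $\alpha<1$, we have $\mathbb E_\nu\tau\ge(1-o(1))\gamma^*ML$. For $\alpha\ge1$, the same bound holds for the average over the $2^M$ ways of swapping arm labels within subgroups.

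**Remark 2.** Since $\sum_xp_xT_x\ge M\Gamma$, no valid design has $\limsup_{\delta\to0}\mathbb E_\nu\tau/L\le1/\sum_xp_xT_x$ when $M\ge2$. Thus Theorems 3 and 4 of Gan et al. cannot both hold.

### 5.2 The Price of Fairness

**Theorem 3 (Price of Fairness).** In Regime I, let $s^*_{\rm free}$ be the value of (2) without the fairness constraint, and let $\bar q=\max_{q\in Q}|q|$. Then
$$s^*_{\rm free}\le s^*\le \frac{s^*_{\rm free}}{1-\bar q}.$$

This is a fixed-$\delta$ counterpart of a bound of Russo and Vannella (2024).

### 5.3 Fairness Guarantees

**Theorem 4 (Validity).** For every $M$ and $\delta$, F-Pool is valid on $\mathcal S_\Xi$ and F-Settle is valid on $\mathcal S$. For two unit-variance Gaussian arms with floors at most $1/2$, F-Flag is valid on $\mathcal S$. In each case $\mathbb E_\nu\tau<\infty$.

### 5.4 Sample Complexity Guarantees

**Theorem 5 (Optimality at Fixed Confidence).** In Regime I, for every population $G$, F-Pool satisfies
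$$\lim_{\eta\to0}\ \limsup_{M\to\infty}\ \sup_{\nu\in\mathcal S_M(G,\eta)}\frac{\mathbb E_\nu\tau}{M}=s^*(G,\delta)<\infty.$$

One design therefore attains the bound of Theorem 1 at all populations. By comparison, the stopping rule of Gan et al. cannot be met until every subgroup has been observed. On $\mathcal S_\Xi$, that alone takes order $M\log M$ units.

**Theorem 6 (Optimality for Small $\delta$).**

(a) In Regime II, F-Settle has $\mathbb E_\nu\tau\le(1+o(1))L/\Gamma$.

(b) In Regime III, F-Flag has $\mathbb E_\nu\tau\le(1+o(1))\gamma^*ML$.

**Remark 3.** In Regime III we have $T_x=I=\Delta^2/8$, so the Regime II formula would predict $\gamma=1/I$. Taking $u=1$ in $J_I$ gives
$$I\gamma(\alpha,I)\ge\big(\sqrt{\bar\alpha}+\sqrt{1-\bar\alpha}\big)^2.$$
Equality holds in the limit $I\to0$, where the minimizing $u$ tends to one. For $\alpha\ge1$, direct minimization gives $\gamma=1/(1-e^{-I})$. Thus $\gamma>1/I$ for every $\alpha>0$, and Regime II cannot be extended to polynomially many subgroups. In the small-gap limit the extra factor rises to $2$ at $M=\delta^{-1/2}$ and returns to $1$ at $M=\delta^{-1}$.

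## 6 A Worked Example

Program (2) can sometimes be solved exactly. Take two unit-variance Gaussian arms with common floors below $1/2$. Let $G$ have $r=1$ and $\theta=(\Delta/2,-\Delta/2)$, where $\Delta$ is bounded, symmetric and almost surely nonzero.

After changing the sign of rewards from arm 2, every observation is $N(\Delta/2,1)$. By symmetry, the Bayes recommendation is the sign of their sum. The least error at horizon $s$ is therefore
$$R(s)=\mathbb E\,\Phi\big(-|\Delta|\sqrt{N}/2\big),\qquad N\sim\text{Poisson}(s),$$
and fair-coin allocation attains it. The integrand is convex in $N$, so $R$ is convex and random horizons do not help. Hence
$$s^*(G,\delta)=R^{-1}(\delta).$$

For $\Delta$ uniform on $[-1,1]$, the identity $\int_0^\infty\Phi(-y)\,dy=(2\pi)^{-1/2}$ gives $R(s)\sim\sqrt{2/(\pi s)}$. So $s^*\sim2/(\pi\delta^2)$ as $\delta\to0$, and the $\log(1/\delta)$ scaling disappears.

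The instances with $p_x=1/M$ and $\Delta_x=(-1)^xx/M$ converge to this population, so F-Pool uses $O(M)$ units on them. A design with error at most $\delta$ in every subgroup needs at least order $M^3$, by the proof of Theorem 2(a).

## 7 Conclusion

In the bounded model of Regime I, the local minimax cost of fair weighted-PAC design with many subgroups is given by a linear program for one subgroup. For fixed $M$ and small $\delta$, the cost is set by the slowest subgroup.

We give no convergence rate in Theorem 5 and no efficient method for the planning step. The polynomial range remains open for more than two treatments.

## Appendix

Rewards of each pair $(x,a)$ are read from an independent i.i.d. sequence. Constants $c,C>0$ may change from line to line.

### A. Four Lemmas

**Lemma 1 (Settling).**

(i) Under any allocation, a subgroup settles on a wrong arm with probability at most $\beta$.

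(ii) Suppose that a predetermined set of at least half of its first $n$ units is assigned by $w^0$, and that $n\ge C\log(e/\beta)$. Then it is unsettled after $n$ units with probability at most $Ce^{-cn}$. The constants are uniform when $\theta_x$ ranges over a compact set with unique best arms and $w^0$ is bounded below.

*Proof.* (i) Suppose it settles on $a$ while $b\ne a$ is best, with $k$ and $l$ samples of these arms. Taking $\lambda=\theta_a$ and $\lambda'=\theta_b$ in (1) gives
$$k\,d(\hat\theta_{a,k},\theta_a)+l\,d(\hat\theta_{b,l},\theta_b)\ge z_\beta(k+l).$$
For fixed $a,k,l$, the two terms are independent. By Chernoff's bound, each is stochastically smaller than $\log2+\mathrm{Exp}(1)$. The event thus has probability at most $4(1+z)e^{-z}$ at $z=z_\beta(k+l)$, which is $\beta/(K(k+l)^3)$. The sum over $a,k,l$ is less than $\beta$.

(ii) Use Chernoff bounds and a union bound over sample sizes. Outside an event of probability $Ce^{-cn}$, every arm has at least $cn$ samples and every empirical mean is within a small fixed distance of its true mean. The statistic is then at least $cn$, which exceeds $z_\beta(n)$. ∎

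**Lemma 2 (Continuity).** The functions $\xi\mapsto\mathbb P_\xi(\hat a=a)$ and $f_{\Pi,a}$ are continuous for every protocol. For each $\bar s$, they are equicontinuous over protocols with $S\le\bar s$.

*Proof.* If $S\le\bar s$ and $q=q'$, the divergence between the histories under $\xi$ and $\xi'$ is at most
$$\bar s\,\big[r\log(r/r')-r+r'+r\max_ad(\theta_a,\theta'_a)\big].$$
Pinsker's inequality, Cauchy–Schwarz and the bounded second moment of $N$ give equicontinuity. For a general protocol, condition on the seed and use dominated convergence with the bound $1+r_+S$. ∎

The next lemma says that the average loss over subgroups rarely falls below the one-subgroup optimum. It will prevent a shared stopping time from exploiting lucky runs.

**Lemma 3 (Decoupling).** Let $H$ be finitely supported on types without ties, with the same $q$-marginal as $G$. Draw $\xi_x\sim H(\cdot\mid q_x)$ independently, and let subgroup $x$ arrive at rate $r_x$. Fix a time $s$, a number $\kappa'$ and functions $\phi_a$. Set
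$$g_x(s)=\kappa'r_x\mathbf 1\{\hat a_x\ne a^*(\theta_x)\}-\sum_a\phi_a(\xi_x)\big(N_{x,a}(s)-q_{x,a}N_x(s)\big).$$
Let $\bar g(s)=M^{-1}\sum_xg_x(s)$. Let $v_s$ be the infimum of $\int\mathbb E_\xi g(s)\,dH$ over protocols with horizon $s$. Then
$$\mathbb E\big(v_s-\bar g(s)\big)_+\to0\quad\text{as }M\to\infty,$$
uniformly over designs that recommend by time $s$.

*Proof.* Divide $[0,s]$ into $n$ equal slots. Call a subgroup *crowded* if some slot contains at least two of its arrivals. This has probability $O(1/n)$. Let $\tilde g_x$ be $0$ for crowded subgroups and $g_x$ otherwise. Then $|\tilde g_x|\le C_n$, and Cauchy–Schwarz gives $\mathbb E|g_x-\tilde g_x|\le C/\sqrt n$ under any design.

Consider the following problem for one subgroup with loss $\tilde g$. In each slot, the arrival count is revealed. If it is one, an arm is chosen and its reward is revealed. In a final step, a recommendation is made and the type is revealed. Backward induction gives a value function $V$ of the history, with $|V|\le C_n$ and $V=0$ once the subgroup is crowded.

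A protocol can imitate the optimal policy by treating the first arrival in each slot as the only one. The two differ only on crowded histories. Hence the $H$-average of the initial value of $V$ is at least $v_s-C/\sqrt n$.

Now reveal the full experiment in this order:

- the design's random seed;
- for each slot, the subgroup counts one at a time, then the arrival times, then the assignments and rewards in order;
- the recommendations, and then the types one at a time.

Given the counts, arrival times carry no information about types. The design's choices are functions of what has been revealed. The likelihood therefore factors over subgroups, and the posterior is the product of the one-subgroup posteriors. Each newly revealed count, reward or type of an uncrowded subgroup thus has the same conditional law as in the one-subgroup problem.

By Bellman's inequality, $\sum_xV_x$ is a submartingale, and it ends at $\sum_x\tilde g_x$. Each step affects at most one term, and at most $M(2n+1)$ steps can affect any term. Its martingale part therefore has variance at most $M(2n+1)C_n^2$. Since the floor frequencies converge,
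$$\mathbb E\big(v_s-\bar g(s)\big)_+\le C/\sqrt n+C_n\sqrt{(2n+1)/M}+o(1).$$
Let $M\to\infty$ and then $n\to\infty$. ∎

**Lemma 4 (Pilot).** There are $\epsilon_M\to0$ and finite-valued estimators $\hat G$, using clock time $\epsilon_M$ under $w^0$, such that
$$\mathbb P_\nu\big(W(\hat G,G_\nu)>\epsilon_M\big)\le\epsilon_M\quad\text{for all }M\text{ and }\nu\in\mathcal S_\Xi.$$

*Proof.* Fix a pilot length $\epsilon$. Over an interval of length $\ell$, a subgroup's count divided by $\ell$ has mean $r$. Its total reward from arm $a$, divided by $\ell w^0_a$, has mean $r\theta_a$.

Products over disjoint intervals give unbiased estimators of all monomials in $(r,r\theta_1,\dots,r\theta_K)$, with variances bounded on $\Xi$. Averaging over the independent subgroups then estimates $\int P\,dG_\nu$ with variance $O(1/M)$. This holds for any fixed polynomial $P$ in these variables, with coefficients that may depend on $q$.

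By Arzelà–Ascoli and Stone–Weierstrass, finitely many such polynomials approximate every 1-Lipschitz function within $\epsilon/8$, up to an additive constant. Choose a finite set of distributions such that every distribution on $\Xi$ is matched by one of them within $\epsilon/8$ on all these polynomials. Let $\hat G$ be the member that best fits the estimates in the maximum norm.

With probability $1-O_\epsilon(1/M)$, all estimates are accurate to $\epsilon/8$, and then $W(\hat G,G_\nu)\le5\epsilon/8$. So the claim holds with any fixed $\epsilon$ for all large $M$. Let $\epsilon_M$ decrease slowly enough, with $\epsilon_M=1$ for small $M$. ∎

### B. Proof of Theorem 1

**Step 1: Duality.** Allocate by $w^0$ for a long fixed time and recommend the empirical best arm. By dominated convergence, this protocol has $\int\operatorname{err}\,dG<\delta$. Its functions $f_a$ are bounded below by a positive constant, because $|q|<1$. Thus (2) is strictly feasible and $s^*<\infty$.

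We use the Lagrange multiplier theorem (Luenberger 1969, Section 8.3). For a convex program with finite value, whose constraint map takes some point into the interior of the negative cone, it gives a positive continuous multiplier whose Lagrangian has infimum equal to that value. Apply it with constraint space $\mathbb R\times C(\Xi)^K$, using Lemma 2. We obtain $\kappa\ge0$ and finite measures $\mu_a\ge0$ such that every protocol satisfies
$$\operatorname{cost}(\Pi)+\kappa\Big(\int\operatorname{err}_\Pi dG-\delta\Big)-\sum_a\int f_{\Pi,a}\,d\mu_a\ge s^*.\tag{3}$$

**Step 2: A finite prior.** Fix $\epsilon\in(0,1)$ and choose $\bar s$ with $\epsilon\bar s/4\ge s^*+\kappa$. Partition $\Xi$ into finitely many nondegenerate boxes of diameter at most $\zeta$, each with a single value of $q$. Choose the cuts so that the relative boundaries are null for every $\mu_a$. In each box $B$, pick a representative $\xi_B$ with distinct means and $r_-<r<r_+$.

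Let $G'$ be obtained from $G$ by moving the mass of each box to its representative. Then $|\int r\,dG'-1|\le\zeta$. For small $\zeta$ and a constant $C$ depending only on $r_\pm$, we can choose
$$H=(1-C\zeta)G'+C\zeta H'\quad\text{with}\quad\int r\,dH=1,$$
where $H'$ is supported on the representatives, charges all of them, and has the $q$-marginal of $G$. This is possible because, for each $q$, there are representatives with $r$ near $r_-$ and near $r_+$. Define
$$\kappa'=(1-\epsilon)\kappa,\qquad \phi_a(\xi_B)=\frac{(1-\epsilon)\mu_a(B)}{H(\{\xi_B\})},\qquad \psi=\max_a\phi_a-\sum_aq_a\phi_a.$$

With $v_s$ as in Lemma 3, we claim that for small enough $\zeta$,
$$W(H,G)<\eta,\qquad \int r\psi\,dH\le1-\epsilon/2,\tag{4}$$
$$s+v_s-\kappa'\delta\ge v:=(1-\epsilon)s^*-\epsilon\qquad(0\le s\le\bar s).\tag{5}$$

The first part of (4) is immediate. For the second, let $\chi(\xi)$ be an arm maximizing $\mu_a(B)$ on the box $B$ containing $\xi$. Consider the protocol with horizon $s$ that uses $w^0$ until time $\sqrt s$, forms the empirical type $\hat\xi$ projected onto $\Xi$, and then plays $\chi(\hat\xi)$. Off the box boundaries,
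$$f_a(\xi)/s\to r\big(\mathbf 1\{\chi(\xi)=a\}-q_a\big)\quad\text{as }s\to\infty.$$
Dividing (3) by $s$ and using bounded convergence gives
$$\sum_a\int r\big(\mathbf 1\{\chi=a\}-q_a\big)\,d\mu_a\le1.$$
Replacing $r$ by its value at the representative changes this sum by $O(\zeta)$. Hence $\int r\psi\,dH\le(1-\epsilon)(1+O(\zeta))$.

For (5), apply (3) to a protocol with horizon $s\le\bar s$, multiply by $1-\epsilon$, and add $\epsilon s\ge0$ on the left. Then replace $G$ by $H$ and move the mass of each $\mu_a$ to the representatives. Moving a type preserves its best arm unless its top-two gap is at most $2\zeta$, and the $G$-mass of such types tends to zero. By Lemma 2, the total change therefore tends to zero with $\zeta$, uniformly over these protocols. This proves (5). Fix such a $\zeta$.

**Step 3: A random instance.** Draw types as in Lemma 3. Put $\bar r=M^{-1}\sum_xr_x$ and $p_x=r_x/(M\bar r)$, and run the design with subgroup arrival rates $r_x$. Fix a small $\epsilon'>0$. Let $\mathcal G$ be the event, determined by the types, that
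$$\nu\in\mathcal S_M(G,\eta),\qquad|\bar r-1|\le\epsilon',\qquad A:=\frac1M\sum_xr_x\psi(\xi_x)\le1-\epsilon/4.$$
By (4) and the law of large numbers, $\mathbb P(\mathcal G)\to1$. Here we use that the representatives have $r$ strictly inside $[r_-,r_+]$.

Let $m_M$ be the supremum in the theorem. We may pass to a subsequence along which it converges to its lower limit, and assume that this limit is finite.

Let $\sigma$ be the clock time at which the design stops. Round it up to a positive multiple $\sigma'$ of $\epsilon'$, allocating by $w^0$ after $\sigma$. This preserves fairness. Define
$$\Lambda=\sigma'+\bar g(\sigma')-\kappa'\delta.$$
Condition on types in $\mathcal G$. Then $\mathbb E\tau=M\bar r\,\mathbb E\sigma$. The error term of $\bar g$ has mean at most $\kappa'\bar r\delta$, and each subtracted fairness term has nonnegative mean. Therefore
$$\mathbb E[\Lambda\mathbf 1_{\mathcal G}]\le\frac{m_M}{1-\epsilon'}+(1+\kappa)\epsilon'.\tag{6}$$

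**Step 4: Short and long runs.** On $\{\sigma'=s\}$ with $s\le\bar s$, inequality (5) gives
$$\Lambda\ge v-\big(v_s-\bar g(s)\big)_+.$$
Lemma 3 applies at each of these finitely many $s$, with arbitrary recommendations on runs that have not stopped by time $s$.

For long runs, let
$$U(s)=\frac1M\sum_x\psi(\xi_x)\big(N_x(s)-r_xs\big).$$
Since $g_x\ge-\psi(\xi_x)N_x$, on $\mathcal G\cap\{\sigma'>\bar s\}$ we have
$$\Lambda\ge(1-A)\sigma'-\kappa-U(\sigma')\ge v-|U(\sigma')|.$$
Given types in $\mathcal G$, the process $U$ is a martingale, and optional stopping gives $\mathbb EU(\sigma')^2\le C\,\mathbb E\sigma'/M=O(1/M)$.

The two cases together give $\mathbb E[\Lambda\mathbf 1_{\mathcal G}]\ge v-o(1)$. Compare this with (6), let $\epsilon'\to0$, and then let $\epsilon\to0$. ∎

### C. Proof of Theorem 2

**(a)** We may assume $\mathbb E\tau<\infty$ and $\delta/p_x<1/2$. Replace $\theta_x$ by any $\theta'$ with a different best arm. The change-of-measure inequality (Kaufmann, Cappé, and Garivier 2016, Lemma 1) gives, for any event $E$ determined at $\tau$,
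$$\sum_a\mathbb EN_{x,a}(\tau)\,d(\theta_{x,a},\theta'_a)\ge\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big),$$
where $\mathrm{kl}$ is the binary divergence. For $E=\{\hat a_x=a^*(\theta_x)\}$, the right side is at least
$$\mathrm{kl}(1-\delta/p_x,\delta/p_x)\ge\log\big(p_x/(2.4\delta)\big).$$
By fairness, the infimum of the left side over $\theta'$ is at most $T_x\,\mathbb EN_x(\tau)=T_xp_x\mathbb E\tau$.

**(b)** Fix $(r,\Delta)\in\mathcal B$, let $B$ be the set of subgroups with this pair, and put $I=\Delta^2/8$. Take $0<s<\gamma(\alpha,I)$. It suffices to show that $\mathbb P(\sigma\le sL/r)\to0$.

Continue the experiment to clock time $sL/r$. For $x\in B$, subtract the midpoint of the two means from each reward, and change the sign for the worse arm. The results are i.i.d. $N(\Delta/2,1)$ under any allocation. Let $Y_x$ be their sum. The pairs $(N_x,Y_x)$, $x\in B$, are i.i.d., with $N_x\sim\text{Poisson}(sL)$.

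Since $J_I(s)<\bar\alpha$, we can choose $u\in(0,1]$ and $y\ge0$ with
$$D:=s\,h(u)+\big(\sqrt{suI}-y\big)^2<\bar\alpha,$$
where $y^2<1-\alpha$ if $\alpha<1$, and $y=0$ otherwise. Put $n=\lceil usL\rceil$ and
$$E_x=\big\{N_x=n,\ |Y_x/\sqrt n-y\sqrt{2L}|\le1\big\}.$$
Stirling's formula and the normal density give $\mathbb P(E_x)=e^{-DL+o(L)}$. Since $D<\alpha$, the expected number of these events tends to infinity. Hence there is an event $\mathcal E$, with probability tending to one, on which at least $Me^{-DL-o(L)}$ of them occur.

*Case $\alpha<1$.* Let $\mathcal A$ be the event that the design stops by time $sL/r$ and is correct on all of $B$. An error in $B$ has probability at most $M\delta/r\to0$, so it suffices to show $\mathbb P(\mathcal A)\to0$.

For $x\in B$, change its arrival rate to $ur$ and move its two means just past their midpoint. Its new weight is at least $ur/M$, so $\mathcal A$ now has probability at most $M\delta/(ur)$. Let the reversed gap tend to zero. Fatou's lemma gives
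$$\mathbb E[\ell_x\mathbf 1_{\mathcal A}]\le\frac{M\delta}{ur},\qquad \ell_x=u^{N_x}e^{(1-u)sL}e^{-\Delta Y_x/2+N_xI}.$$
On $E_x$ we have $\ell_x=e^{(D-y^2)L+o(L)}$. Summing over $x\in B$,
$$\mathbb P(\mathcal A\cap\mathcal E)\,Me^{-y^2L-o(L)}\le\frac{M^2\delta}{ur}.$$
Thus $\mathbb P(\mathcal A\cap\mathcal E)\le e^{(\alpha-1+y^2)L+o(L)}\to0$.

*Case $\alpha\ge1$.* Put the uniform prior on label swaps. Given all data up to time $sL/r$, the posterior odds of the two labelings of $x$ are $e^{\pm\Delta Y_x}$. On $E_x$ we have $|Y_x|\le\sqrt n$, so either recommendation has posterior error at least $e^{-o(L)}$. On $\mathcal E$, the posterior weighted error is therefore at least $e^{-DL-o(L)}$. Hence
$$\delta\ge\mathbb P\big(\{\sigma\le sL/r\}\cap\mathcal E\big)\,e^{-DL-o(L)}.$$
Since $D<1$, this probability tends to zero. ∎

### D. Proof of Theorem 3

The first inequality is immediate. For the second, take any unconstrained protocol. Set each unit aside independently with probability $\bar q$, and assign such units so that arm $a$ has conditional probability at least $q_a/\bar q$. Pass the other units to the protocol, with its clock slowed by the factor $1-\bar q$. The result is fair, has the same error function, and costs $1/(1-\bar q)$ times as much. If $\bar q=0$, there is nothing to prove. ∎

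### E. Proof of Theorem 4

Suppose each assignment gives arm $a$ conditional probability at least $q_{x,a}$. Summing over rounds shows that $\mathbb E[N_{x,a}-q_{x,a}N_x]\ge0$ at every integrable stopping time. Lemma 1(ii) gives integrability for F-Settle and the fallback. So these are fair, as is the pilot.

**F-Settle.** By Lemma 1(i), each subgroup errs with probability at most $\delta/M$.

**F-Pool.** Given the pilot, a chosen protocol has finite cost and is fair at every type in $\Xi$. Adding the phases proves fairness and integrability.

The fallback has weighted error at most $\delta/4$ from settled subgroups and at most $\delta/4$ from unsettled ones. This suffices when $\epsilon_M>\delta/2$.

Otherwise, suppose $W(\hat G,G_\nu)\le\epsilon_M$. A chosen protocol then has weighted error $\int\operatorname{err}_\Pi dG_\nu\le\delta-\epsilon_M$, and the fallback obeys the same bound. The complementary pilot event adds at most $\epsilon_M$.

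**F-Flag.** Condition on the arrivals. At time $j$, the $Z_x$ are independent unit-variance normal variables, which we orient to have nonnegative means. By the monotone likelihood ratio, $\mathbb P(Z_x<-b_j)/\mathbb P(|Z_x|\le b_j)$ is largest at mean zero, where it equals $\rho_j$.

Let $O_x$ be the event that at most $F_j$ subgroups other than $x$ are flagged. By independence,
$$\sum_x\mathbb P(Z_x<-b_j,\ O_x)\le\rho_j\sum_x\mathbb P(x\text{ is flagged},\ O_x)\le\rho_j(F_j+1).$$
Flagged subgroups contribute at most $F_j$ further errors when the design stops. So the expected number of errors made at time $j$ is at most
$$2F_j+\rho_j\le\delta_j/\bar p_j.$$

Let $p_{\max}=\max_xp_x$. If $p_{\max}\le\bar p_j$, the weighted error made at time $j$ is therefore at most $\delta_j$. If $p_{\max}>\bar p_j$, the largest subgroup has a count below half its mean, and that mean exceeds $8\log(1/\delta_j)$. By Chernoff's bound, this has probability at most $\delta_j$. The total weighted error is at most $2\sum_j\delta_j=\delta$.

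On a fixed instance, outside an event of probability exponentially small in $j$, we have $b_j=O(\sqrt{\log j})$ and $|Z_x|\ge c\sqrt j$ for all $x$. Hence $\mathbb E\tau<\infty$. Finally, the stopping time is independent of the orders within pairs, so $\mathbb EN_{x,1}(\tau)=\mathbb EN_{x,2}(\tau)$. ∎

### F. Proof of Theorem 5

The lower bound follows from Theorems 1 and 4. For the upper bound, fix $\epsilon>0$. Mix a nearly optimal protocol with a small amount of the strictly feasible protocol from Appendix B. This gives a fair $\Pi_0$ with
$$\operatorname{cost}(\Pi_0)\le s^*+\epsilon,\qquad\int\operatorname{err}_{\Pi_0}dG<\delta.$$

By Lemma 2, $\operatorname{err}_{\Pi_0}$ is bounded and $G$-almost everywhere continuous. By the portmanteau theorem, there are $\eta,\Delta_0>0$ such that $W(H,G)\le3\eta$ implies
$$\int\operatorname{err}_{\Pi_0}dH\le\delta-\eta,\qquad H(\text{top-two gap}\le\Delta_0)\le\frac{\delta}{8r_+}.$$

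Let $\nu\in\mathcal S_M(G,\eta)$ with $M$ large. If $W(\hat G,G_\nu)\le\epsilon_M$, then $\Pi_0$ is certified. The chosen protocol then costs at most $s^*+\epsilon+\epsilon_M$.

The remaining event has probability at most $\epsilon_M$. On it, the design runs either a protocol of cost at most $\epsilon_M^{-1/2}$ or the fallback.

In the fallback, a subgroup with gap above $\Delta_0$ is unsettled at clock time $s$ with probability at most $Ce^{-cs}$. This follows from Lemma 1(ii) and a Poisson tail bound. The fallback continues only while more than $\delta M/(8r_+)$ such subgroups are unsettled. By Markov's inequality, its mean duration is at most a constant $C'$ independent of $M$ and $\nu$. Therefore
$$\frac{\mathbb E_\nu\tau}{M}\le\epsilon_M+(s^*+\epsilon+\epsilon_M)+\epsilon_M\big(\epsilon_M^{-1/2}+C'\big)\longrightarrow s^*+\epsilon.$$
Since $\epsilon$ was arbitrary, the theorem follows. ∎

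### G. Proof of Theorem 6

**(a)** Let $p_{\min}=\min_xp_x$. Since $M\le1/p_{\min}$, we have $m=o(L)$ and $ML^2e^{-cm}\to0$ for every $c>0$. The $T_x$ are bounded above and away from zero.

Fix $\epsilon>0$ and let $n_x=\lceil(1+\epsilon)L/T_x\rceil$. For any fixed tolerance, Chernoff bounds show that the following hold outside an event of probability $Ce^{-cm}$:

- the estimates after $m$ and after $n_x$ units are within that tolerance of $\theta_x$;
- the arm proportions after $n_x$ units are within that tolerance of $\hat w_x$.

For a small enough tolerance, uniform continuity of $T$ makes the settling statistic at least $(1+\epsilon/2)L$. This exceeds $z_{\delta/M}(n_x)=(1+o(1))L$.

By round $t_0=\lceil(1+2\epsilon)L/\Gamma\rceil$, subgroup $x$ has received $n_x$ units except with probability $e^{-cL}$. So $\mathbb P(\tau>t_0)\le CMe^{-cm}$. For $t\ge4L^2/p_{\min}$, Lemma 1(ii) with $n=\lceil tp_x/2\rceil$ and a binomial tail bound give $\mathbb P(\tau>t)\le CMe^{-ctp_{\min}}$. Summing over $t$,
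$$\mathbb E\tau\le t_0+\frac{CM\big(L^2e^{-cm}+e^{-cL^2}\big)}{p_{\min}}.$$
Since $1/p_{\min}\le C/\Gamma$, the last term is $o(1/\Gamma)$. Let $\epsilon\to0$.

**(b)** Let $j_0=\lceil(1+\epsilon)\gamma^*L\rceil$. Since $\log M=O(L)$, for each $j\ge j_0$ we have $\bar p_j\le C/M$ except with probability $e^{-j}$. On this event,
$$F_j+1\ge\max\{1,cM\delta_j\},\qquad \frac{b_j^2}{2}\le\log\frac{3}{\min\{1,cM\delta_j\}}.$$
At $j=j_0$, these give $F_j+1\ge e^{(\alpha-\bar\alpha)L-o(L)}$ and $b_j\le\bar b$, for a deterministic $\bar b$ with $\bar b^2/2=(1-\bar\alpha)L+o(L)$.

Consider a subgroup with pair $(r,\Delta)$, and put $I=\Delta^2/8$ and $s=rj_0/L$. Given $N_x=n$, the mean of $Z_x$ has absolute value at least $\sqrt{2(n-1)_+I}$. So
$$\mathbb P\big(|Z_x|\le\bar b\mid N_x=n\big)\le\exp\Big\{-\big(\sqrt{(n-1)_+I}-\bar b/\sqrt2\big)_+^2\Big\}.$$
Also $\mathbb P(N_x=n)\le e^{-sL\,h(n/(sL))}$. Sum over the $O(L)$ values $n\le sL$, and use monotonicity of the conditional bound for larger $n$. This gives
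$$\mathbb P(|Z_x|\le\bar b)\le e^{-J_I(s)L+o(L)}\le e^{-(\bar\alpha+c)L},$$
because $s\ge(1+\epsilon)\gamma(\alpha,I)$. By Markov's inequality, the design continues past time $j_0$ with probability at most $e^{-cL}$.

For $j\ge CL$ with $C$ large, the same bounds show that any flag at all has probability at most $e^{-cj}$. Hence $\mathbb E\sigma\le j_0+o(1)$. Multiply by $M$ and let $\epsilon\to0$. ∎
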